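# Root Laws for the Unlabeled Sample Complexity of Manifold Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Manifold regularization penalizes hypotheses through a graph built on unlabeled points. Since $m$ points form about $m^2$ pairs, Mey, Viering and Loog stated that the square root of the usual unlabeled sample size is enough. We determine how much can actually be saved. Let $d$ be the pseudo-dimension, $1/N$ a bound on the edge density and $\epsilon$ the slack allowed in the penalty. For the Laplacian penalty, $\Theta(d/\epsilon^2+\sqrt{dN}/\epsilon)$ points are necessary and sufficient. We then treat every continuous function $g$ of the Laplacian. At a fixed slack and for large $N/d$ the answer is $\Theta(d^{1/(p+1)}N^{p/(p+1)})$, where $p$ is the least degree of a polynomial that approximates $g$ to within $\epsilon/2$. The exponent thus jumps exactly at twice the best approximation errors of $g$. The lower bounds hold for all learners: with fewer points, the number of labels needed rises from zero to order $d$.

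**Keywords:** Semi-Supervised Learning · Manifold Regularization · Lower Bounds · Polynomial Approximation

## 1 Introduction

Semi-supervised methods save labels by discarding hypotheses that fit the input distribution badly. In manifold regularization (MR) the fit is measured by a graph Laplacian, or by a function of it such as a power or an exponential [4, 17, 18, 22]. This penalty has to be estimated from unlabeled points. When the bandwidth is small or the dimension is large, only a few pairs of points carry noticeable weight, and the unlabeled sample may become the limiting resource.

Mey, Viering and Loog [12, Theorem 1] bound the unlabeled sample size for a bounded penalty by $\tilde O(d/\epsilon^2)$. After their Corollary 1 they add that MR needs only the square root of this number, because its penalty is an average over pairs. We show that this is false in general. A square root does appear on sparse graphs, and it is the first of a sequence of root laws that covers all continuous functions of the Laplacian.

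Sections 2 and 3 review earlier work and fix the setting, and Section 4 defines the penalties and their unlabeled sample complexity. Section 5 proves matching upper and lower bounds, with constants that do not depend on the penalty, and derives the root laws from them. Section 6 extends the lower bound to convex classes. Section 7 illustrates the results on the squared Laplacian, and Section 8 discusses what remains open.

## 2 Related Work

The analysis in [12] builds on the compatibility model of Balcan and Blum [3]. Niyogi [13] and Globerson et al. [8] separate supervised learners from learners that know the manifold. Sanz-Alonso and Yang [16] give sufficient unlabeled sample sizes for graph-based priors. Chaubet and Divol [5] find minimax rates for the spectrum of the limiting differential operator under a smooth density. We study the penalty at a given bandwidth and assume no smoothness.

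The empirical Laplacian penalty is a U-process. The general maximal inequalities for such processes [2, 6, 7] pay a factor $d^{r/2}$ for the degenerate component of order $r$. For the Laplacian they lead to $d/\epsilon^2+d\sqrt N/\epsilon$ points, and for its $p$-th power the second term is $d(N^p/\epsilon^2)^{1/(p+1)}$. We reduce the factor $d$ in this term to $d^{1/(p+1)}$ and show that this is optimal. Our proof uses the observation of Nolan and Pollard [14] that integrating out a variable preserves uniform covering bounds.

Several further ideas come from functional estimation. The pairing of polynomial approximation with moment matching goes back to [11] and was developed for discrete distributions in [9, 19, 21]. Its formulation as a convex duality appears in [15, 19]. Kong and Valiant [10] approximate a function of a covariance matrix by a polynomial and estimate each power without bias. Acharya et al. [1] show that the Rényi entropy of integer order $r$ on $N$ symbols needs $\Theta(N^{1-1/r})$ samples. For a single hypothesis on isolated clusters our problem is of this discrete type, and the exponents of $N$ have the same origin.

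Relative to these works, we add the optimal dependence on the hypothesis class, an upper bound for arbitrary graph geometry that meets the lower bound at the exact approximation threshold, and a lower bound on the prediction error of every semi-supervised learner.

## 3 The Semi-Supervised Setting

Inputs are drawn independently from an unknown distribution $P$ on $\mathbb R^k$, with $k\ge1$ arbitrary. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_P$ for the inner product and norm of $L_2(P)$. A learner receives a sequence of inputs, the first $n$ of which carry labels. It may output any function $\hat f$, and its risk is $Q(\hat f)=\mathbb E(\hat f(X)-Y)^2$.

A hypothesis class $\mathcal F$ consists of functions bounded in absolute value by $B\ge1$ and has pseudo-dimension at most $d\geq 1$. We assume it is pointwise measurable. As in [12], the weights are $W(x,x')=e^{-|x-x'|^2/\sigma}$, with $\sigma>0$ arbitrary. For $N\ge1$ we call $P$ *$N$-sparse* if
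$$\int W(x,x')\,dP(x')\le 1/N\qquad\text{for $P$-almost all }x .$$
Every distribution is $1$-sparse. A bounded density on $\mathbb R^k$ is $N$-sparse with $N$ of order $\sigma^{-k/2}$. In a sample of size $m$ the expected weighted degree of a point is at most $m/N$, so for $m\ll N$ most points are nearly isolated.

We call $P$ *admissible* if it is $N$-sparse and $\|f\|_P\le1$ for all $f\in\mathcal F$. The second condition fixes the unit in which penalties are measured, and it is automatic when $B=1$.

## 4 A Framework for Spectral Penalties

For an $N$-sparse $P$, define a self-adjoint operator on $L_2(P)$ by
$$(\mathcal Lf)(x)=N\int W(x,x')\,(f(x)-f(x'))\,dP(x').$$
We have $\langle f,\mathcal Lf\rangle=\frac N2\mathbb E[W(X,X')(f(X)-f(X'))^2]\ge0$. Since $W$ is a positive definite kernel, also $\langle f,\mathcal Lf\rangle\le\|f\|_P^2$. The spectrum of $\mathcal L$ therefore lies in $[0,1]$. For a continuous $g:[0,1]\to[0,\infty)$ that is not identically zero, set
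$$R(f)=\langle f,g(\mathcal L)f\rangle,\qquad \mathcal F_\tau=\{f\in\mathcal F:R(f)\le\tau\}.$$

**Examples.** The choice $g(\theta)=\theta$ gives the MR penalty of [12], multiplied by $N/2$. Powers $g(\theta)=\theta^p$ give iterated Laplacians [17, 22], and exponentials give diffusion regularizers [18]. All these penalties are convex in $f$.

The learner knows everything except the data distribution. We say that $m$ points *suffice at slack $\epsilon$* if, for every class $\mathcal F$ and every $\tau$, some rule maps $m$ unlabeled points to a set $\hat{\mathcal F}$ such that
$$\mathcal F_\tau\subseteq\hat{\mathcal F}\subseteq\mathcal F_{\tau+\epsilon}\tag{1}$$
with probability at least $3/4$ under every admissible $P$. The least such $m$ is the *unlabeled sample complexity* $m^*(d,N,\epsilon)$.

Inclusion (1) is what the arguments of [3, 12] need from the unlabeled data. Given (1), empirical risk minimization over $\hat{\mathcal F}$ competes with $\mathcal F_\tau$, using a number of labels that depends only on the complexity of $\mathcal F_{\tau+\epsilon}$.

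Our lower bounds also cover learners that do not proceed through (1). We say that $m$ points are *useless at slack $\epsilon$, with risk level $c>0$*, if there are a class of $2^d$ functions, a threshold $\tau$ and a family of admissible distributions with two properties.

1. Under each member, $\mathcal F_\tau=\mathcal F_{\tau+\epsilon}$ consists of one function $f^*$, and $Y=f^*(X)$.
2. Every learner with at most $m$ points, at most $d/8$ of them labeled, has $Q(\hat f)\ge c$ with probability at least $1/2$ under some member.

On such a family, (1) would identify the target without any labels. Uselessness therefore implies $m^*>m$. It also persists when the slack is decreased.

Both of our bounds are expressed by one quantity. For polynomials $q(\theta)=\sum_jq_j\theta^j$, with the supremum norm on $[0,1]$ and the convention $0^0=1$, let
$$\Delta(m)=\inf_q\Big\{\|g-q\|_\infty+\sum_{j\ge0}w_j|q_j|\Big\},\qquad w_j=\sqrt{\frac dm}\Big(\frac{jN}m\Big)^{j/2}.\tag{2}$$
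Deleting a coefficient with $w_j\ge1$ does not increase the objective. Since $w_j\to\infty$, the problem is finite-dimensional and the infimum is attained.

Let $E_p(g)$ be the uniform distance from $g$ to the polynomials of degree at most $p$, with $E_{-1}(g)=\|g\|_\infty$. Every $q$ satisfies $E_{p-1}(g)\le\|g-q\|_\infty+\sum_{j\ge p}|q_j|$. For $m\le N$ the $w_j$ are nondecreasing, and hence
$$\Delta(m)\ge\min(1,w_p)\,E_{p-1}(g)\qquad\text{for all }p\ge0.\tag{3}$$

## 5 Analysis of the Framework

### 5.1 Upper Bounds

We estimate each power of $\mathcal L$ separately. Given $m>j$ points, form $j+1$ disjoint groups of size $m'=\lfloor m/(j+1)\rfloor$, with empirical measures $\hat P_0,\dots,\hat P_j$. Define $\hat{\mathcal L}_a$ like $\mathcal L$, with $\hat P_a$ in place of $P$, and put
$$\hat M_j(f)=\int f\cdot(\hat{\mathcal L}_1\cdots\hat{\mathcal L}_jf)\,d\hat P_0 .$$
For $m\le j$ put $\hat M_j=0$.

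We use two standard facts [20, Theorems 2.6.7 and 2.14.1], in which $C$ and $C'$ are absolute constants.

- For every probability measure $\mu$ and $r\in(0,1)$, the class $\mathcal F$ has an $rB$-cover in $L_2(\mu)$ of size at most $(C/r)^{2d}$.
- Suppose a class $\mathcal H$ with envelope $H$ has an $r\|H\|_\mu$-cover in $L_2(\mu)$ of size at most $(C/r)^{2d}$ for all such $\mu$ and $r$. Then the empirical measure of $m'$ points satisfies $\mathbb E\sup_{h\in\mathcal H}|\int h\,d(\hat P-P)|\le C'\|H\|_P\sqrt{d/m'}$.

**Lemma 1.** *There is an absolute constant $C_0$ such that for every $N$-sparse $P$ and all $j\ge0$ and $m\ge1$,*
$$\mathbb E\sup_{f\in\mathcal F}\big|\hat M_j(f)-\langle f,\mathcal L^jf\rangle\big|\le C_0^{\,j+1}B^2\sqrt{\frac dm}\Big(1+\frac{jN}m\Big)^{j/2}.$$

*Proof.* If $m\le j$, the error is at most $B^2$ and the bound holds for $C_0\geq 2$. Let $m>j$.

First expand the product of operators, starting at vertex $0$. The $a$-th operator joins a new vertex $a$ to the current vertex, and then either stays, with sign $+$, or moves to $a$, with sign $-$. So $\hat M_j(f)$ is a signed sum of $2^j$ terms
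$$N^j\int f(x_0)f(x_v)\prod_{\{a,b\}\in\mathcal T}W(x_a,x_b)\;\prod_{a=0}^jd\hat P_a(x_a),$$
where $\mathcal T$ is a tree on $\{0,\dots,j\}$ and $v$ is one of its vertices. The same expansion with $P$ throughout gives $\langle f,\mathcal L^jf\rangle$.

Fix one term and replace the $\hat P_a$ by $P$ one at a time. At step $a$, every other vertex $b$ carries a measure $\pi_b\in\{P,\hat P_b\}$, and we condition on these measures. The change is $\int h_f\,d(\hat P_a-P)$, where
$$h_f(x)=\int f(x_0)f(x_v)\,d\Gamma_x .$$
Here $\Gamma_x$ is the positive measure that fixes $x_a=x$ and has density $N^j\prod_{\mathcal T}W$ with respect to $\prod_{b\ne a}\pi_b$. It does not depend on $f$. If $H(x)$ denotes its total mass, then $B^2H$ is an envelope for the $h_f$.

Next we bound the covering numbers. Let $\mu$ be a probability measure. Normalize $\int H(x)\Gamma_x\,d\mu(x)$, which has mass $\|H\|_\mu^2$, and let $\mu'$ be the average of its marginals at $0$ and at $v$. By Cauchy–Schwarz,
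$$\|h_f-h_{f'}\|_\mu^2\le\int H(x)\int\big(f(x_0)f(x_v)-f'(x_0)f'(x_v)\big)^2d\Gamma_x\,d\mu(x)\le4B^2\|H\|_\mu^2\,\|f-f'\|_{\mu'}^2 .$$
The two facts above now bound the conditional expectation of the supremum at this step by a constant times $B^2\|H\|_P\sqrt{d/m'}$.

It remains to bound the envelope. Root $\mathcal T$ at $a$ and define recursively
$$H_b(x)=\prod_{c\text{ child of }b}N\int W(x,y)H_c(y)\,d\pi_c(y),$$
so that $H=H_a$. We claim that $\mathbb EH_b(x)^2\le(1+N/m')^{e_b}$ for $P$-almost all $x$, where $e_b$ counts the edges below $b$. This is clear at the leaves. The factors of $H_b$ use disjoint groups and are independent, and $H_c$ is independent of $\pi_c$. By induction and Cauchy–Schwarz, $\mathbb E[H_c(y)H_c(y')]\le(1+N/m')^{e_c}$. The factor of $c$ thus has second moment at most
$$(1+N/m')^{e_c}\,N^2\,\mathbb E\Big(\int W(x,y)\,d\pi_c(y)\Big)^2\le(1+N/m')^{e_c}\,N^2\Big(\frac1{N^2}+\frac1{Nm'}\Big),$$
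where we used $W^2\le W$ and sparsity. This proves the claim, so $\mathbb E\|H\|_P\le(1+N/m')^{j/2}$.

Summing over the $j+1$ steps and the $2^j$ terms, and using $m'\ge m/(2j+2)$, proves the lemma. ∎

The factor $\sqrt d$ is paid only once, whatever the order $j$. This leads to our first main result.

**Theorem 1.** *There is a constant $C$, depending only on $B$, such that for every $g$ and every $0<m\le N/C$, a sample of $\lceil Cm\rceil$ points suffices at slack $2\Delta(m)$.*

*Proof.* Let $q$ attain (2) and set $\hat R=\sum_jq_j\hat M_j$, computed from $\lceil Cm\rceil$ points. For $j\ge1$ we have $1+jN/(Cm)\le2jN/(Cm)$. By Lemma 1, the expected uniform error of each $\hat M_j$ is at most
$$C_0B^2C^{-1/2}(2C_0^2/C)^{j/2}\,w_j\le w_j/4$$
when $C$ is large. By Markov's inequality, with probability at least $3/4$ all $f\in\mathcal F$ satisfy $|\hat R(f)-\langle f,q(\mathcal L)f\rangle|\le\sum_jw_j|q_j|$.

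The spectral theorem and $\|f\|_P\le1$ give $|R(f)-\langle f,q(\mathcal L)f\rangle|\le\|g-q\|_\infty$. Hence $|\hat R-R|\le\Delta(m)$ on $\mathcal F$, and $\hat{\mathcal F}=\{f\in\mathcal F:\hat R(f)\le\tau+\Delta(m)\}$ satisfies (1). ∎

The pointwise median of $O(\ln(1/\delta))$ independent copies of $\hat R$ raises the confidence to $1-\delta$.

For $g(\theta)=\theta$ no new algorithm is needed. The average of $\hat M_1(f)$ over all orderings of the sample is $\frac N{m(m-1)}f_U^tLf_U$, where $L$ is the graph Laplacian and $f_U$ lists the values of $f$ on the sample. By Jensen's inequality, this usual penalty also satisfies Lemma 1.

### 5.2 Lower Bounds

The hard distributions live on small, well separated balls. For a small $\zeta>0$, a *site* is a ball of radius $\zeta\sqrt\sigma$ centered at a point of $\zeta^{-1}\sqrt\sigma\,\mathbb Z^k$. For $x$ in a site, let $\omega(x)$ be the sign of the first coordinate of $x$ relative to the center.

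**Lemma 2.** *Let $P$ be supported on finitely many sites, where site $z$ has mass $\theta_z/N$ with $\theta_z\le1$. Suppose its conditional law on each site is symmetric about the center and is at least half the uniform law. If $\zeta$ is small enough, depending on $k$, then $P$ is $N$-sparse. Moreover, if $\|f\|_P\le1$ and $f$ is odd about the center of each site, then $R(f)$ differs from*
$$R^\circ(f)=\sum_zg(\theta_z)\int_zf^2\,dP$$
*by an amount that tends to $0$ with $\zeta$, uniformly in $P$, $f$ and $N$.*

*Proof.* Let $x$ lie in a site. For $x'$ uniform on that site, $\mathbb E|x-x'|^2\ge\zeta^2\sigma/3$. Since $1-e^{-u}\ge u/2$ on $[0,1]$, the conditional mean of $W(x,\cdot)$ on the site is at most $1-\zeta^2/12$. The other sites contribute at most
$$\frac1N\sum_{z\in\mathbb Z^k\setminus\{0\}}e^{-(|z|/\zeta-2\zeta)^2}=\frac{o(\zeta^2)}N$$
to $\int W(x,\cdot)\,dP$. This proves sparsity.

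Let $W^\circ$ be $1$ within a site and $0$ between sites, and let $\mathcal L^\circ$ be the corresponding operator. On site $z$ it subtracts the mean and multiplies by $\theta_z$, so $R^\circ(f)=\langle f,g(\mathcal L^\circ)f\rangle$. For small $\zeta$ we have $N\int|W-W^\circ|(x,\cdot)\,dP\le5\zeta^2$, and the Schur test gives $\|\mathcal L-\mathcal L^\circ\|\le10\zeta^2$. Both spectra lie in $[0,1]$, so every polynomial $q$ satisfies
$$\|g(\mathcal L)-g(\mathcal L^\circ)\|\le2\|g-q\|_\infty+10\zeta^2\sum_jj|q_j|.$$
The Weierstrass theorem completes the proof. ∎

The next lemma collects the standard packing and Fano arguments.

**Lemma 3.** *Let $d\ge8$ and $\eta\in(0,1/4]$. Put $A=\lceil2/\eta\rceil$, $t=\lceil4d/\eta^2\rceil$ and $T=At$.*

*(i) There is a family $\mathcal S$ of $2^d$ subsets of $\{1,\dots,T\}$, each of size $t$, whose pairwise intersections have size at most $\eta t$.*

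*(ii) Let $(f_S)_{S\in\mathcal S}$ take at most two values at each point, and have pairwise squared distances at least $4c$ in $L_2(P_0)$ for a fixed measure $P_0$. Let $S$ be uniform on $\mathcal S$. Suppose a learner sees a sequence $Z$ of inputs with mutual information $I(S;Z)\le d/12$ nats, and the values of $f_S$ on the first $n\le d/8$ inputs. Then $\|\hat f-f_S\|_{P_0}^2\ge c$ with probability at least $5/8$.*

*Proof.* For (i), form each set by choosing one uniform element from each of $t$ blocks of size $A$. By Hoeffding's inequality, two sets share more than $\eta t$ elements with probability at most $e^{-\eta^2t/2}\le e^{-2d}$. There are fewer than $4^d$ pairs, so a union bound applies.

For (ii), the inputs carry at most $d/8$ bits about $S$, and the labels add at most $d/8$ bits. If $\|\hat f-f_S\|^2_{P_0}<c$, then the member of the family nearest to $\hat f$ identifies $S$. By Fano's inequality this has probability at most $(d/4+1)/d\le3/8$. ∎

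We first show that pairs never remove the term $d/\epsilon^2$.

**Theorem 2.** *For every $g$ there is a $c>0$ such that for all $d\ge8$, $N\ge1$, $B\geq 1$ and $0<\epsilon\le c$, a sample of $cd/\epsilon^2$ points is useless at slack $\epsilon$, with risk level $c$.*

*Proof.* Fix $\theta\in(0,1]$ with $g(\theta)>0$, and use Lemma 3 with $\eta=1/4$, so that $A=8$. Give mass $\theta/N$ to each of $\lfloor N\rfloor$ sites, for a total $v\in[\theta/2,1]$. Spread the remaining mass equally over $\lceil N\rceil$ further sites. Let $\bar P$ be the resulting distribution, uniform within each site.

Cut each of the first $\lfloor N\rfloor$ sites into $T$ concentric shells of equal volume, and let region $i$ be the union of the $i$-th shells. Let $f_S=\omega$ on the regions in $S$ and $f_S=0$ elsewhere. Put $\gamma=40\epsilon/(\theta g(\theta))$, which is at most $1/2$ when $c$ is small. Define $P_S$ by multiplying $\bar P$ by $1-\gamma$ on the regions in $S$ and by $1+\gamma/7$ on the other regions. This preserves the mass of every site.

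Under $P_S$ we have
$$R^\circ(f_{S'})=g(\theta)\,\frac vT\Big((1-\gamma)t+\frac{8\gamma}7|S'\setminus S|\Big).$$
The value at $S'=S$ is a number $r_0$ that does not depend on $S$, and all other values are at least $r_0+2\epsilon$. Choose $\zeta$ so that $|R-R^\circ|\le\epsilon/3$, and put $\tau=r_0+\epsilon/3$. Then $\mathcal F_\tau=\mathcal F_{\tau+\epsilon}=\{f_S\}$.

Since $\mathrm{KL}(P_S\|\bar P)\le\gamma^2$, a sample of at most $d/(12\gamma^2)$ inputs has information at most $d/12$. With $P_0=\bar P/2\le P_S$, the squared distances are at least $3\theta/64$. Lemma 3(ii) finishes the proof. ∎

Our second main result matches Theorem 1, including the leading constant $2$ in the slack.

**Theorem 3.** *For every $\eta_0\in(0,1)$ there are constants $B_0$ and $C$, depending only on $\eta_0$, with the following property. For every $g$, $B\ge B_0$, $d\ge8$ and $Cd\le m\le N/C$, a sample of $m/C$ points is useless at slack $(2-\eta_0)\Delta(m)$, with risk level $1/C$.*

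*Proof.* Put $\eta=\eta_0/15$ and $\Delta=\Delta(m)$, and take $A,t,T,\mathcal S$ from Lemma 3. Throughout, $C$ is large in terms of $\eta$. In particular $w_0\le\eta$, and (3) gives
$$\Delta\ge\|g\|_\infty\sqrt{d/m}>0.\tag{4}$$

*Step 1: a dual measure.* As a function of $g$, the infimum in (2) is a seminorm on $C[0,1]$. It is at most the supremum norm, and its value at $\theta^j$ is at most $w_j$. The Hahn–Banach and Riesz theorems thus give a signed measure $\nu$ of total variation at most $1$, with $\int g\,d\nu=\Delta$ and
$$\Big|\int\theta^j\,d\nu\Big|\le w_j\qquad\text{for all }j\ge0.\tag{5}$$
Only the finitely many constraints with $w_j<1$ are not automatic. Multiply $\nu$ by $1-\eta/2$ and move its mass to the nearest points of a fine grid in $(0,1]$. We may then assume that $\nu$ is finitely supported in $(0,1]$, satisfies (5), and has $\int g\,d\nu\ge(1-\eta)\Delta$.

Let $\nu=\nu_+-\nu_-$ be the Jordan decomposition. By (5) with $j=0$, each of $2\nu_\pm$ has mass at most $1+\eta$. Define
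$$\Lambda_\pm(d\theta)=\frac N{4T}\cdot\frac{(2\nu_\pm+\eta\delta_1)(d\theta)}\theta ,$$
and let $K$ be an integer that is at least twice the mass of each $\Lambda_\pm$.

*Step 2: the distributions and the class.* There are $T$ regions, each with $K$ *random sites* and $\lceil N/T\rceil$ *fixed sites*. The fixed sites of a region share the mass $\eta/(4T)$ equally. Let $P_0$ be the measure on all the fixed sites.

Draw $S$ uniformly from $\mathcal S$. Each random site independently receives mass $\theta/N$, where $\theta$ is drawn from $\Lambda_-/K$ if its region belongs to $S$ and from $\Lambda_+/K$ otherwise. The remaining probability goes to $\theta=0$.

Let $V$ be the total mass of the regions. Its conditional mean given $S$ does not depend on $S$ and is at most $(1+3\eta)/4\le1/2$. Its variance is at most $\mathbb EV/N$. Spread the mass $(1-V)_+$ equally over $\lceil N\rceil$ *filler sites*. Call the resulting measure $P$, taken uniform within each site. It is a probability measure whenever $V\le1$.

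For $S'\in\mathcal S$, let $f_{S'}=\beta\omega$ on the regions in $S'$ and $f_{S'}=0$ elsewhere, where $\beta^2=4A/(1+4\eta)$. These functions form the class $\mathcal F$, so $B_0=2\sqrt A$ will do. The target is $f_S$. For distinct sets,
$$\|f_S-f_{S'}\|_{P_0}^2\ge\beta^2\cdot2(1-\eta)t\cdot\frac\eta{4T}\ge\eta.\tag{6}$$

*Step 3: the penalty singles out the target.* For a set $J$ of regions and $h\in\{1,g\}$, let $r_h(J)=\sum_z\theta_zh(\theta_z)/N$, summed over the sites of those regions. Then $\|f_{S'}\|_P^2=\beta^2r_1(S')$ and $R^\circ(f_{S'})=\beta^2r_g(S')$. Conditionally on $S$,
$$\mathbb E\|f_{S'}\|_P^2\le\frac{1+3\eta}{1+4\eta},\qquad \mathbb ER^\circ(f_{S'})=r_0+\frac{|S'\setminus S|}t\cdot\frac{2\int g\,d\nu}{1+4\eta},$$
where $r_0$ depends on neither $S$ nor $S'$. For $S'\ne S$ the last term is at least $(2-12\eta)\Delta$.

Given $S$, each $r_h(J)$ is a sum of independent terms bounded by $\|h\|_\infty/N$, with total variance at most $\|h\|^2_\infty/N$. Since $d\le N$, Bernstein's inequality and a union bound give an absolute constant $C_1$ such that, with probability at least $0.99$,
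$$\big|r_h(J)-\mathbb E[r_h(J)\mid S]\big|\le C_1\|h\|_\infty\sqrt{d/N}\tag{7}$$
for both $h$, for all $J\in\mathcal S$ and for $J=\{1,\dots,T\}$. Call such an outcome *good*. The good outcomes form our family of distributions.

For a good outcome, $V\le1$ and all $\|f_{S'}\|_P\le1$, so $P$ is admissible by Lemma 2. By (4) and (7), each $R^\circ(f_{S'})$ is within $C_1\beta^2\sqrt{m/N}\,\Delta\le\eta\Delta/2$ of its mean. Choose $\zeta$ so that also $|R-R^\circ|\le\eta\Delta/2$. With $\tau=r_0+\eta\Delta$ we obtain
$$R(f_S)\le\tau,\qquad R(f_{S'})\ge\tau+(2-14\eta)\Delta\quad\text{for }S'\ne S .$$
This is the first property required for uselessness.

*Step 4: the inputs carry little information.* Let $\kappa=1/200$ and $s=\kappa m/N\le1$. Let $Z$ be a Poisson process with intensity $\kappa mP$, listed in random order. It depends on $S$ only through the counts at the random sites and the total count on the filler sites.

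Given $S$, the counts at the random sites are independent. A count equals $i\ge1$ with probability $u_\pm(i)/K$, where
$$u_\pm(i)=\int e^{-s\theta}\frac{(s\theta)^i}{i!}\,d\Lambda_\pm\ge\frac{\eta N}{4eT}\,\frac{s^i}{i!}.$$
The inequality comes from the atom at $1$. Writing $i=j+1$ and expanding the exponential gives
$$u_+(i)-u_-(i)=\frac N{2T}\,\frac{s^i}{i!}\sum_{l\ge0}\frac{(-s)^l}{l!}\int\theta^{j+l}\,d\nu .$$
Now $(j+l)^{j+l}\le e^{j+l}(j+l)!\le(2e)^{j+l}j!\,l!$ and $N/m=\kappa/s$. So (5) bounds the last integral in absolute value by $\sqrt{d\,j!\,l!/m}\,(2e\kappa/s)^{(j+l)/2}$. As $2e\kappa\le1/4$, we have $\sum_l(2e\kappa s)^{l/2}/\sqrt{l!}\le2$, and therefore
$$|u_+(i)-u_-(i)|\le\frac NT\,\frac{s^i}{i!}\sqrt{\frac{d\,j!}m}\Big(\frac{2e\kappa}s\Big)^{j/2}.$$
It follows that
$$\chi:=\sum_{i\ge1}\frac{(u_+(i)-u_-(i))^2}{u_+(i)}\le\frac{4e\kappa d}{\eta T}\sum_{j\ge0}(2e\kappa)^j\le\frac{15\kappa d}{\eta T}.$$

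At one site, the nonzero counts contribute $\chi/K$ to the chi-square divergence of the minus law from the plus law. The zero count contributes at most as much. Indeed, it has probability at least $1/2$, and by Cauchy–Schwarz the squared difference of its two probabilities is at most $\chi\sum_iu_+(i)/K^2\le\chi/(2K)$.

Now compare with the reference law in which all regions use $\Lambda_+$. Exactly $tK$ sites differ from it. The counts at the random sites thus have information at most $2t\chi\le15\kappa d$ about $S$, where we used $t/T\le\eta/2$.

Given all the masses, the filler count is independent of the other counts and is Poisson with mean $\kappa m(1-V)_+$. Compare it with the fixed Poisson law of mean $\kappa m(1-\mathbb EV)$. By convexity and the inequality $\mathrm{KL}(\mathrm{Poi}(a)\|\mathrm{Poi}(b))\le(a-b)^2/b$, it adds conditional information at most
$$\kappa m\,\frac{\operatorname{Var}V}{1-\mathbb EV}\le\kappa .$$
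Altogether $I(S;Z)\le16\kappa d\le d/12$.

*Step 5: conclusion.* Since $P$ has mass at least $1$ and $m\ge Cd$, the process has at least $m/C$ points with probability at least $0.99$. Run the learner on the first $\lfloor m/C\rfloor$ points when they exist, and output $0$ otherwise. By (6) and Lemma 3(ii), $\|\hat f-f_S\|_{P_0}^2\ge\eta/4$ with probability at least $5/8$. With probability more than $1/2$, this happens while the outcome is good and there are enough points.

Given a good outcome and enough points, the learner's inputs are independent draws from $P$, and $P\ge P_0$. Hence for some good outcome, $Q(\hat f)\ge\eta/4$ with probability at least $1/2$. ∎

### 5.3 The Limits of the Square Root Rule

For polynomial penalties we obtain the order of $m^*$ jointly in all three parameters.

**Corollary 1.** *Let $g$ be a polynomial of degree $p\ge1$ and let $B$ be at least a suitable absolute constant. For all $d\ge8$, $N\ge1$ and $0<\epsilon\le\epsilon_0(g,B)$,*
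$$m^*(d,N,\epsilon)=\Theta\bigg(\frac d{\epsilon^2}+\Big(\frac d{\epsilon^2}\Big)^{\frac1{p+1}}N^{\frac p{p+1}}\bigg).$$
*A small constant fraction of this number is useless. The constants and the risk level depend only on $g$ and $B$.*

*Proof.* Use $q=g$ in the estimator of Theorem 1. By Lemma 1 its expected uniform error is $O(\sqrt{d/m}\,(1+N/m)^{p/2})$. This is at most $\epsilon/8$ at a large multiple of the stated size. Markov's inequality and thresholding at $\tau+\epsilon/2$ then give (1).

For the lower bound, take $C$ from Theorem 3 with $\eta_0=1/2$, and put $D=E_{p-1}(g)^2d/\epsilon^2>0$. If $N<C^{p+1}D$, the stated size is $O(d/\epsilon^2)$ and Theorem 2 applies. Otherwise $m=D^{1/(p+1)}N^{p/(p+1)}$ satisfies $Cd\le D\le m\le N/C$ for small $\epsilon$. At this $m$ we have $w_p\ge\epsilon/E_{p-1}(g)$, so $\Delta(m)\ge\epsilon$ by (3), and Theorem 3 applies. ∎

For the Laplacian this gives $\Theta(d/\epsilon^2+\sqrt{dN}/\epsilon)$. In our normalization the bound of [12] is $\tilde O(dN^2/\epsilon^2)$, and its square root is $\tilde O(N\sqrt d/\epsilon)$. When $d/\epsilon^2\le N$, even the square root is too large by a factor $\sqrt N$. When $d/\epsilon^2$ is much larger than $N^2$, it is too small.

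In the second case the claimed risk guarantee itself fails. Take $N=1$, fix a small $\epsilon$ and let $d$ grow in Theorem 2. The class has $2^d$ members, so its pair losses also have pseudo-dimension at most $d$, and the restricted class is a singleton. The square root rule would promise risk at most $\epsilon$ from $O(\sqrt d)$ points and a bounded number of labels. No learner achieves this.

For a general penalty, the root depends on the slack.

**Corollary 2.** *Let $p\ge1$ and $2E_p(g)<\epsilon<2E_{p-1}(g)$. Let $B\ge B_0(g,\epsilon)$ and $d\ge8$, and let $N/d$ be large enough in terms of $g$ and $\epsilon$. Then*
$$m^*(d,N,\epsilon)=\Theta\big(d^{\frac1{p+1}}N^{\frac p{p+1}}\big).$$
*A small constant fraction of this number is useless. The constants and the risk level depend only on $g$, $\epsilon$ and $B$.*

*Proof.* Put $m=d^{1/(p+1)}N^{p/(p+1)}$. For the upper bound, let $q$ be a best approximation of degree at most $p$. With a large multiple of $m$ points, Lemma 1 and Markov's inequality bound the uniform error in estimating $\langle f,q(\mathcal L)f\rangle$ by $\epsilon/2-E_p(g)$, with probability at least $3/4$. Then $|\hat R-R|\le\epsilon/2$, which gives (1).

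For the lower bound, $w_p\ge1$ at this $m$, so $\Delta(m)\ge E_{p-1}(g)$ by (3). Choose $\eta_0\in(0,1)$ with $(2-\eta_0)E_{p-1}(g)\ge\epsilon$. Both $m/d$ and $N/m$ grow with $N/d$, so Theorem 3 applies. ∎

In particular, $O(\sqrt{dN})$ points suffice at every fixed slack, for large $N/d$, if and only if $g$ is affine. If $g$ is not a polynomial, the exponent of $N$ tends to $1$ as the slack tends to $0$.

## 6 Convex Hypothesis Classes

The passage from constraints to penalties in [12] needs a convex class. Our upper bounds fit this requirement. If $\mathcal F$ is convex then so is $\mathcal F_{\tau+\epsilon}$, and the convex hull of $\hat{\mathcal F}$ still satisfies (1). The next result shows that convexity does not improve the root.

**Corollary 3.** *Let $p\ge1$ and suppose $g$ is not a polynomial of degree less than $p$. There are $c,C>0$, depending on $g$ and $p$, such that the following holds for $a\in(0,1]$, $d\ge8$ and $N/d$ large enough in terms of $g$, $p$ and $a$. There are a convex class with $B=1$ and pseudo-dimension at most $Cd$, a threshold $\tau$, and a family of admissible distributions, each with a noiseless target in $\mathcal F_\tau$, such that:*

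1. *under every member, all $f\in\mathcal F_{\tau+a^2}$ have $Q(f)\le Ca^4$;*
2. *every learner with at most $c\,d^{1/(p+1)}N^{p/(p+1)}$ points and $d/8$ labels has $Q(\hat f)\ge ca^2$ with probability at least $1/2$ under some member.*

*Proof.* Use the good outcomes of Theorem 3 with $\eta_0=1/2$ and $m=d^{1/(p+1)}N^{p/(p+1)}$, so that $\Delta\ge E_{p-1}(g)>0$. For a probability vector $\alpha$ on $\mathcal S$, let $v_i=\sum_{S'\ni i}\alpha_{S'}$. Define $f_\alpha=\frac12(1+av_i)\omega$ on region $i$ and $f_\alpha=0$ elsewhere. These functions form a convex subset of an affine space of dimension $T=O(d)$. The target $f^*$ is the one with $\alpha_S=1$.

Writing $r_i=r_g(\{i\})$, we have
$$4R^\circ(f_\alpha)=\sum_ir_i+2a\sum_{S'}\alpha_{S'}r_g(S')+a^2\sum_ir_iv_i^2 .$$
Step 3 shows that $r_g(S')-r_g(S)\ge\Delta/\beta^2$ for $S'\ne S$. The last sum lies in $[0,\|g\|_\infty]$. Hence
$$4R^\circ(f_\alpha)-4R^\circ(f^*)\ge2a(1-\alpha_S)\Delta/\beta^2-a^2\|g\|_\infty.\tag{8}$$

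Choose $\zeta$ so that $|R-R^\circ|\le a^2/2$. Since $4R^\circ(f^*)=\sum_ir_i+(2a+a^2)r_g(S)$, inequality (7) shows that for large $N/d$ there is a single $\tau$ with $\tau-2a^2\le R(f^*)\le\tau$ for all good outcomes. If $f_\alpha\in\mathcal F_{\tau+a^2}$, then (8) forces $1-\alpha_S=O(a)$. Thus $|f_\alpha-f^*|\le a(1-\alpha_S)=O(a^2)$, which proves the first claim.

The possible targets again take at most two values at each point. Their differences are those in (6), multiplied by $a/(2\beta)$. Steps 4 and 5 therefore give the second claim. ∎

## 7 Example: The Squared Laplacian

Let $g(\theta)=\theta^2$. Then $E_0(g)=1/2$, $E_1(g)=1/8$ and $E_2(g)=0$. For large $B$ and $N/d$, Corollary 2 gives the following.

| Fixed slack | Order of $m^*$ |
|---|---|
| $1/4<\epsilon<1$ | $d^{1/2}N^{1/2}$ |
| $0<\epsilon<1/4$ | $d^{1/3}N^{2/3}$ |

Lowering the slack across $1/4$ thus multiplies the sample size by a factor of order $(N/d)^{1/6}$, for every possible method.

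Both sizes are far below $N$, and in that range the usual matrix penalty is badly biased. To see this, take $N$ sites of mass $1/N$, the idealized weights $W^\circ$ and $f=\omega$, so that the true penalty is $1$. The matrix version is
$$\frac1m f_U^t\Big(\frac NmL\Big)^2f_U=\frac{N^2}{m^3}\sum_i\Big(\sum_lW^\circ_{il}\,(f(x_i)-f(x_l))\Big)^2 .$$
The terms of each inner sum have a common sign, so the expectation is at least $2N(m-1)/m^2$, which is about $2N/m$. This bias comes from using the same edge twice. The disjoint groups in $\hat M_2$ remove it.

## 8 Discussion and Conclusion

We have determined how far the pairwise form of MR reduces the unlabeled sample size. A penalty of degree $p$ is estimated from connected groups of $p+1$ points, and a sparse sample contains about $m^{p+1}/N^p$ of them. Corollary 1 says that both this number and $m$ itself must reach $d/\epsilon^2$, and that nothing more is needed. For any other continuous penalty, Theorems 1 and 3 show that replacing it by a polynomial is optimal.

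The results have several limits. They are worst-case statements, and a particular class or a smooth density may need fewer points. The exact threshold $2E_p(g)$ uses a large constant $B$, and we do not know its value for $B=1$. Corollary 2 does not cover a slack exactly at a threshold. For convex classes we obtain the exponents of $d$ and $N$, but not the optimal dependence on the slack.

Two further cases remain open. For penalties that are not polynomials, our characterization covers only samples smaller than a constant fraction of $N$. We also do not treat Laplacians normalized by the local degree, which depend on $P$ in a non-polynomial way even when $g$ is linear.
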